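# Sharp Limits on Noise and Disturbance Rejection in Recurrent Linear Networks for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kafashan, Nandi and Ching bounded the error of recovering sparse, time-varying inputs from the outputs of a recurrent linear network, and used their bound to guide network design. We study the smallest worst-case, time-averaged error that any network and any decoder can achieve. The network has $n$ nodes, $p\le n$ outputs, $m\ge 2s$ inputs of which at most $s$ are active at a time, normalized input and output weights, and a recurrent matrix of norm at most $a$. Noise and disturbance are bounded in norm by $\epsilon$ and $\epsilon'$. We compute the limit of the optimal error as $p\to\infty$ for every $a$. For $a\le1$ it is $\sqrt{(\epsilon+\epsilon')^2-a^2\epsilon^2}$. With $\ell=s\log\lfloor m/s\rfloor$, the optimal error has order $\epsilon'+\sqrt{\epsilon\epsilon'}+\epsilon\sqrt{(1-a^2)_++\ell/p}$ whenever $p$ exceeds a constant multiple of $\ell$ and $a^2\le1+\ell/(100n)$. This order is attained by $\ell_1$ minimization on a delay line. For fixed $a>1$, $m$ and $s$, with $p\ge2s$ and no disturbance, the optimal error has order $\epsilon a^{-n/(2s)}$.

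## I. Introduction

We consider the design of a network
$$
r_{k+1}=Ar_k+Bu_k+d_k,\qquad y_k=Cr_k+e_k \tag{1}
$$
whose outputs $y_k$ should reveal a sparse input $u_k$, despite a disturbance $d_k$ at the nodes and noise $e_k$ at the readout. Our question is how much the recurrent matrix $A$ can contribute to this task.

### A. Motivation

Kafashan, Nandi and Ching [1] analyzed an $\ell_1$ program for (1). When $C=I$, $d_k=0$ and $B$ has a small restricted isometry constant, their bound on the average error is a constant times $(1+\|A\|)\epsilon$. It is smallest for the static network $A=0$. They then argued, for symmetric $A$ and a disturbance in a frequency band away from the input, that dynamics can improve the bound by a factor of at least two. This suggests that recurrence costs accuracy under noise and gains accuracy under disturbance.

A comparison of upper bounds cannot identify the best network. We prove lower bounds for all networks and all decoders, together with matching constructions. For perturbations that are only bounded in norm, as in the problem formulation of [1], the two roles turn out to be reversed. Recurrence can suppress noise by an unbounded factor even when $\|A\|\le1$, while it can never bring the error below the disturbance level.

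### B. Paper Contributions

Let $E^*$ be the optimal error over the normalized networks with $\|A\|\le a$, as defined in Section II. Put $\ell=s\log\lfloor m/s\rfloor$.

1. We determine $\lim_{p\to\infty}E^*$ exactly for all $a,\epsilon,\epsilon'$ (Theorem 4). This gives the exact tradeoff between sensitivity to noise and sensitivity to disturbance in large networks.
2. We bound the smallest singular value of a network's frequency response in terms of $a$, $n$ and $p$. The bound is attained when the number of inputs considered divides $n$ and $p$ (Theorem 6). It gives $E^*\asymp\epsilon a^{-n/(2s)}$ for fixed $a>1$, $m$, $s$, when $p\ge2s$ and $\epsilon'=0$ (Theorem 7).
3. We show that $E^*\ge(\epsilon/120)\sqrt{\ell/p}$ if $a^2\le1+\ell/(100n)$ (Theorem 9). For $a\le1$ this holds with any number of unobserved nodes.
4. In the same range of $a$, and for $p$ at least a constant multiple of $\ell$, we determine $E^*$ up to absolute constants. The program of [1] attains it on a suitable network (Theorem 10). In particular, for $a=1$, $p=n$ and $\epsilon'=0$, network design improves the error bound of [1] by a factor of order $\sqrt{n/\ell}$, and no decoder or design improves it further.

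### C. Prior Results in Sparse Input Recovery

Sefati, Cowan and Vidal [2] gave a coherence condition for noiseless recovery. Poe, Mallada and Vidal characterized noiseless $\ell_1$ recovery [3] and left invertibility [4]. A recent survey is [5, Sec. 5]. These works concern recovery for a given system. Candès and Davenport [6] proved a lower bound over all measurement designs for the static problem with Gaussian noise.

A second line of work concerns memory in networks. Shift registers and orthogonal networks were analyzed in [7], and restricted isometry guarantees for network memory were obtained in [9]. Ganguli, Huh and Sompolinsky [8] showed that a delay line maximizes Fisher memory for a given amplification profile. Their input is scalar and is read from a single state under Gaussian state noise. Baggio et al. [10] showed that non-normal chains can overcome Gaussian readout noise as their feedforward strength grows without bound.

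The use of delay lines comes from this second line of work. Our contribution is the minimax error with a bound on $\|A\|$, partial observation, moving supports and both kinds of perturbation. We know of no earlier matching bounds for this problem.

We also borrow several techniques: the two-point argument of optimal recovery [11], decoding by Lipschitz extension [12], and the time-summed cone argument of [1]. The proof of Theorem 9 combines state tracking at a limited data rate, as in [13], with a pigeonhole step familiar from discrepancy theory [14].

### D. Paper Outline

Section II defines the design problem and Section III gives the results. Section IV applies them to particular networks, and Section V concludes. Technical proofs are in the appendices.

## II. Problem Formulation

In (1), let $r_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$, where $1\le p\le n$ and $2\le 2s\le m$. Unmarked norms are Euclidean or spectral, logarithms are natural, and $0^0=1$. The initial state is unknown, and at every time
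$$
\|u_k\|_0\le s,\qquad \|e_k\|\le\epsilon,\qquad \|d_k\|\le\epsilon'. \tag{2}
$$

Call a network *admissible* if
$$
\|A\|\le a,\qquad \|C\|\le1,\qquad\text{every column of }B\text{ has norm at most }1 .
$$
Without a normalization of $B$ and $C$, the perturbations could simply be scaled away.

Put $T=K+n$. A *decoder* is any map from $y_0,\dots,y_T$ to estimates $\hat u_0,\dots,\hat u_{K-1}$. It may depend on the network and on $\epsilon,\epsilon'$. The $n$ extra samples allow inputs to reach the observed nodes, and all our lower bounds remain valid without them. Define
$$
E(A,B,C)=\liminf_{K\to\infty}\ \inf_{\text{decoders}}\ \sup\ \frac1K\sum_{k<K}\|\hat u_k-u_k\|,
$$
where the supremum is over all trajectories satisfying (1) and (2). Let $E^*$ be the infimum of $E$ over admissible networks. The quantity
$$
\ell=s\log\lfloor m/s\rfloor
$$
is within absolute constant factors of $s\log(em/s)$.

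The decoder proposed in [1] is the convex program
$$
(P2)\qquad \min\sum_{k<T}\|u_k\|_1\quad\text{subject to}\quad r_{k+1}=Ar_k+Bu_k,\quad \|y_k-Cr_k\|\le\epsilon'',
$$
where $\epsilon''$ is a tuning parameter.

## III. Results

We first give one tool for lower bounds and one for upper bounds. We then treat networks of unlimited size, finite networks tested on a fixed support, and finite networks tested on moving supports.

### A. Preliminaries

The restricted isometry constant $\delta_{2s}(\Phi)$ is the least $\delta$ such that $(1-\delta)\|h\|^2\le\|\Phi h\|^2\le(1+\delta)\|h\|^2$ for all $2s$-sparse $h$. We use two standard facts.

- **(F1)** For $0<\delta<1$ there is a $w\times m$ matrix $\Phi$ with unit columns, $\delta_{2s}(\Phi)\le\delta$ and $w=O(\delta^{-2}\ell)$. A normalized random sign matrix has these properties with positive probability [15, Thm. 9.2].
- **(F2)** There are absolute constants $\rho_0<1$ and $\tau_0$ such that $\delta_{2s}(\Phi)\le1/3$ implies
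$$
\|h_S\|\le\rho_0s^{-1/2}\|h_{S^c}\|_1+\tau_0\|\Phi h\|
$$
for all $h$ and all $|S|\le s$ [15, Thm. 6.13].

**Lemma 1 (Indistinguishable inputs).** Suppose that $z_{k+1}=Az_k+Bh_k+d_k$ for $k<T$, where $h_k$ is $2s$-sparse and $\|d_k\|\le\epsilon'$. Suppose also that $\|Cz_k\|\le\epsilon$ for $k\le T$. Then every decoder has worst-case average error at least $K^{-1}\sum_{k<K}\|h_k\|$.

*Proof.* See Appendix A.

**Definition 2.** Let $\Phi\in\mathbb R^{w\times m}$ have columns of norm at most one. The *delay line* of width $w$, depth $L$ and gain $b\ge0$ has layers $r^{(0)},\dots,r^{(L-1)}\in\mathbb R^w$ with
$$
r^{(0)}_{k+1}=\Phi u_k+d^{(0)}_k,\qquad r^{(j)}_{k+1}=b\,r^{(j-1)}_k+d^{(j)}_k\quad(1\le j<L).
$$
Any remaining nodes are disconnected. The matrix $C$ reads $p$ of the nodes, including all nodes in a set $J$ of layers. The network is admissible if $b\le a$, $Lw\le n$ and $|J|w\le p$.

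**Lemma 3 (Decoding a delay line).** Suppose that $\|\Phi h\|\ge\kappa\|h\|$ for all $2s$-sparse $h$, with $\kappa>0$. Let $f\in\mathbb R^L$ be supported on $J$ and satisfy $\sum_jf_jb^j=1$. Put $g_i=\sum_{j\ge i}f_jb^{j-i}$. Then
$$
E\le\big(\|f\|\,\epsilon+\|g\|\,\epsilon'\big)/\kappa .
$$

*Proof.* See Appendix B.

### B. Case 1: Networks of Unlimited Size with Noise and Disturbance

Define $\Theta\ge0$ by $\Theta^2=\max_{0\le\rho\le\epsilon}\{(\rho+\epsilon')^2-a^2\rho^2\}$. Maximizing the quadratic gives
$$
\Theta=\begin{cases}
\sqrt{(\epsilon+\epsilon')^2-a^2\epsilon^2}, & \epsilon'\ge(a^2-1)\epsilon,\\[1mm]
a\epsilon'/\sqrt{a^2-1}, & \epsilon'<(a^2-1)\epsilon .
\end{cases} \tag{3}
$$

**Theorem 4 (Exact tradeoff).** Every admissible network has $E\ge\Theta$. For fixed $m,s,a,\epsilon,\epsilon'$, we have $E^*\to\Theta$ as $p\to\infty$, uniformly in $n\ge p$.

*Proof.* Let $\rho$ attain the maximum. We construct a trajectory with $z_0=0$ and $\|z_k\|\le\rho$ for all $k$. Let $h_k$ equal $\pm\Theta$ in its first coordinate and zero elsewhere, with the sign chosen so that $\langle Az_k,Bh_k\rangle\le0$. Then
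$$
\|Az_k+Bh_k\|^2\le a^2\rho^2+\Theta^2=(\rho+\epsilon')^2 .
$$
A disturbance of norm at most $\epsilon'$ therefore returns the state to the ball of radius $\rho$. Since $\|Cz_k\|\le\rho\le\epsilon$, Lemma 1 gives $E\ge\Theta$.

For the upper bound, use a delay line with $\Phi=I_m$, gain $a$, depth $L=\lfloor p/m\rfloor$ and all layers observed. Fix $0\le\tau<1$ with $a\tau\le1$. Put $g_j=\tau^j$ for $j<L$, $g_L=0$, and $f_j=g_j-ag_{j+1}$. By telescoping, these vectors satisfy the relations in Lemma 3. As $L\to\infty$, the bound of that lemma tends to
$$
F(\tau)=\frac{(1-a\tau)\epsilon+\epsilon'}{\sqrt{1-\tau^2}} . \tag{4}
$$
We may assume $\epsilon+\epsilon'>0$. In the second case of (3), $F(1/a)=\Theta$. In the first case, take $\tau=a\epsilon/(\epsilon+\epsilon')$. Then $a\tau\le1$ and $F(\tau)=(\epsilon+\epsilon')\sqrt{1-\tau^2}=\Theta$. This choice has $\tau<1$ unless $a=1$ and $\epsilon'=0$, in which case $F(\tau)\to0=\Theta$ as $\tau\uparrow1$. ∎

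The layers may be compressive. By (F1), width $O(\delta^{-2}\ell)$ suffices to approach the bound $\Theta/\sqrt{1-\delta}$.

**Remark 5.** Suppose that an admissible network with $\|A\|\le1$ satisfies $E\le\alpha\epsilon+\beta\epsilon'$ for all $\epsilon,\epsilon'$, where $0<\alpha\le1$. Apply Theorem 4 with $a=1$, $\epsilon'=1$ and $\epsilon=(\alpha^{-2}-1)/2$. This gives
$$
\beta\ge\tfrac12\left(\alpha+\alpha^{-1}\right).
$$
The coefficients in (4), with $a=1$, satisfy this with equality. It is therefore the exact limiting frontier between noise gain and disturbance gain. A long delay line approaches different points of the frontier through a change of decoder alone.

### C. Case 2: Finite Networks and Inputs with Fixed Support

For an integer $w\ge1$, define
$$
\Lambda_w=\frac1w\Big(\text{the sum of the }p\text{ largest among }a^{2\lfloor i/w\rfloor},\ i=0,\dots,n-1\Big).
$$
For example, $\Lambda_w=p/w$ when $a=1$. For a set $S$ of input channels, write $H_S(\zeta)=C(\zeta I-A)^{-1}B_S$.

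**Theorem 6 (Largest possible minimum gain).** For every admissible network and every set $S$ of $w$ channels,
$$
\inf_{\zeta,v}\|H_S(\zeta)v\|^2\le\Lambda_w .
$$
Here $v$ ranges over unit vectors in $\mathbb C^w$, and $\zeta$ over points of the unit circle that are not eigenvalues of $A$. If $w$ divides $n$ and $p$, a delay line attains equality.

*Proof.* See Appendix C.

No stability assumption is made. Thus feedback loops, resonances and unstable modes cannot raise the minimum gain above $\Lambda_w^{1/2}$.

**Theorem 7 (Finite networks).** Every admissible network satisfies
$$
E\ge\frac{\epsilon}{2\sqrt{\Lambda_{2s}}}. \tag{5}
$$
If $\epsilon'=0$, the following also hold.

(i) If $m=2s$ and $2s$ divides $n$ and $p$, then $E^*\le\epsilon/\sqrt{\Lambda_{2s}}$.

(ii) If $a>1$ and $p\ge2s$, then $E^*$ lies between two positive multiples of $\epsilon a^{-n/(2s)}$. The multiples depend only on $a,m,s$.

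*Proof.* Fix $|S|=2s$ and $\gamma>\sqrt{\Lambda_{2s}}$. Theorem 6 gives $\zeta$ and a unit vector $v$ with $\|H_S(\zeta)v\|\le\gamma$. The sequences
$$
h_k=\frac\epsilon\gamma\,\zeta^kv,\qquad z_k=\frac\epsilon\gamma\,\zeta^k(\zeta I-A)^{-1}B_Sv
$$
form a complex trajectory with inputs supported on $S$. Its real and imaginary parts both satisfy the hypotheses of Lemma 1 with $d_k=0$. Since $\|\operatorname{Re}h_k\|+\|\operatorname{Im}h_k\|\ge\epsilon/\gamma$, one of them has average input norm at least $\epsilon/(2\gamma)$. This proves (5).

For (i), take $\Phi=I_{2s}$, $b=a$ and $L=n/(2s)$. Let $J$ consist of the $p/(2s)$ layers with the largest $a^{j}$. Apply Lemma 3 with $f_j=a^j/\Lambda_{2s}$ on $J$.

For (ii), the lower bound follows from (5) and
$$
\Lambda_{2s}\le\sum_{j<\lceil n/(2s)\rceil}a^{2j}\le\frac{a^{n/s+2}}{a^2-1}.
$$
For the upper bound, let $\Phi$ be a $2s\times m$ Vandermonde matrix with distinct nodes and normalized columns. Any $2s$ of its columns are independent, so Lemma 3 applies with some $\kappa=\kappa(m,s)>0$. Take $b=a$, $L=\lfloor n/(2s)\rfloor$, $J=\{L-1\}$ and $f_{L-1}=a^{-(L-1)}$. ∎

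### D. Case 3: Optimal Network Design for Inputs with Moving Support

At $a=1$, inequality (5) has order $\epsilon\sqrt{s/p}$ and does not depend on $m$. The correct order requires supports that change with time.

The idea is to describe each output sequence approximately by a short record of corrections to the state. An input adds little energy to the tracking error, while each correction removes much more. Corrections are therefore rare, and many inputs share the same record.

Put $q=\lfloor m/s\rfloor$ and fix $s$ disjoint groups of $q$ input channels. A *word* selects one channel from each group at each time $k<T$. There are $q^{sT}=e^{\ell T}$ words.

**Lemma 8 (Tracking).** Let the network be admissible with $a^2\le1+\ell/(100n)$, and put $D=10\sqrt{p/\ell}$. One can assign to each word an input sequence, with entries $\pm s^{-1/2}$ on the selected channels and zero elsewhere, and partition the words into at most $e^{\ell T/4}$ classes, so that the following holds. For two words in the same class, the disturbance-free states started at zero satisfy
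$$
\|C(r_k-r'_k)\|\le2D\qquad(0\le k\le T).
$$

*Proof.* See Appendix D.

**Theorem 9 (Moving supports).** If $a^2\le1+\ell/(100n)$, every admissible network satisfies
$$
E\ge\frac{\epsilon}{120}\sqrt{\frac\ell p}.
$$

*Proof.* Some class in Lemma 8 contains at least $q^{3sT/4}$ words. Let $\mathrm H$ denote binary entropy in bits, so that $\mathrm H(1/8)<0.544$. Since $q\ge2$, the number of words within Hamming distance $sT/8$ of a given word is at most
$$
2^{\mathrm H(1/8)sT}q^{sT/8}\le q^{0.67sT}.
$$
The class therefore contains two words that differ in more than $sT/8$ positions.

Let $u,u'$ be their inputs, and suppose that the words differ in $j_k$ groups at time $k$. Then
$$
\|u_k-u'_k\|\ge\sqrt{2j_k/s}\ge\sqrt2\,j_k/s,\qquad \sum_{k<K}j_k\ge s(T/8-n).
$$
Apply Lemma 1 with $h_k=\frac{\epsilon}{2D}(u_k-u'_k)$, $z_k=\frac\epsilon{2D}(r_k-r'_k)$ and $d_k=0$. Letting $K\to\infty$ gives
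$$
E\ge\frac{\sqrt2\,\epsilon}{16D}=\frac{\sqrt2\,\epsilon}{160}\sqrt{\frac\ell p}\ge\frac\epsilon{120}\sqrt{\frac\ell p}. \qquad ∎
$$

**Theorem 10 (Optimal error).** There are absolute constants $c_0,c_1,c_2>0$ with the following property. Suppose that $p\ge c_0\ell$ and $a^2\le1+\ell/(100n)$, and put
$$
\Psi=\epsilon'+\sqrt{\epsilon\epsilon'}+\epsilon\sqrt{(1-a^2)_++\ell/p}\,.
$$
Then $c_1\Psi\le E^*\le c_2\Psi$. The upper bound is attained by (P2), with a suitable $\epsilon''$, on a delay line satisfying $\delta_{2s}(B)=\delta_{2s}(CB)\le1/3$.

*Proof. Lower bound.* Taking $\rho=\epsilon$ in the definition of $\Theta$ gives
$$
\Theta^2\ge\epsilon'^2+2\epsilon\epsilon'+(1-a^2)\epsilon^2 .
$$
Since $p\le n$, we have $1-a^2\ge(1-a^2)_+-\ell/(100p)$. Hence $\Psi^2\le3(\Theta^2+1.01\,\epsilon^2\ell/p)$. Theorems 4 and 9 give $E^*\ge c_1\Psi$.

*Choice of network.* By (F1), choose $\Phi$ with unit columns, $\delta_{2s}(\Phi)\le1/3$ and $w\le c_0\ell$ rows. This defines $c_0$. Put $b=\min(a,1)$ and
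$$
L=\left\lfloor\min\left\{\frac pw,\ 1+\frac\epsilon{\epsilon'},\ \frac1{1-b^2}\right\}\right\rfloor\ge1,
$$
reading a fraction with zero denominator as $\infty$. Observe all $L$ layers, and set $\epsilon''=\epsilon+L\epsilon'$.

*Error at the first layer.* Let $\bar r$ be the trajectory with the true initial state and inputs but no disturbance. Since $A^L=0$ and $\|A\|\le1$, it stays within $L\epsilon'$ of the true trajectory. It is therefore feasible for (P2).

Let $(r^*,u^*)$ solve (P2), and put $h_k=u^*_k-u_k$ and $z_k=r_k^*-\bar r_k$. Then
$$
\|Cz_k\|\le2\epsilon'',\qquad z^{(j)}_{k+1+j}=b^j\Phi h_k .
$$
Also $b^{2j}\ge1-j(1-b^2)\ge1-j/L$, so $\sum_{j<L}b^{2j}\ge L/2$. Summing over layers and times gives
$$
\frac L2\sum_{k\le T-L}\|\Phi h_k\|^2\le\sum_{k=1}^T\|Cz_k\|^2\le4T\epsilon''^2 .
$$
Each of the remaining $L-1$ terms satisfies $\|\Phi h_k\|\le2\epsilon''$. By Cauchy–Schwarz,
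$$
\sum_{k<T}\|\Phi h_k\|\le2\epsilon''\big(T\sqrt{2/L}+L\big). \tag{6}
$$

*Error in the input.* Let $S_k$ be the support of $u_k$. Optimality gives the cone constraint
$$
\sum_k\|(h_k)_{S_k^c}\|_1\le\sum_k\|(h_k)_{S_k}\|_1 .
$$
Combining this with (F2) and $\|(h_k)_{S_k}\|_1\le\sqrt s\,\|(h_k)_{S_k}\|$ yields
$$
\sum_k\|h_k\|_1\le\frac{2\tau_0\sqrt s}{1-\rho_0}\sum_k\|\Phi h_k\| .
$$
Now apply (F2) to the $s$ largest entries of $h_k$. The other entries have Euclidean norm at most $s^{-1/2}\|h_k\|_1$, so
$$
\|h_k\|\le(1+\rho_0)s^{-1/2}\|h_k\|_1+\tau_0\|\Phi h_k\| .
$$
Thus $\sum_k\|h_k\|$ is at most an absolute constant times $\sum_k\|\Phi h_k\|$. By (6), the limiting average error is $O(\epsilon/\sqrt L+\epsilon'\sqrt L)$.

Finally, $\lfloor x\rfloor\ge x/2$ for $x\ge1$, so the choice of $L$ gives
$$
\frac{\epsilon^2}L\le2\Big(\frac wp\epsilon^2+\epsilon\epsilon'+(1-b^2)\epsilon^2\Big),\qquad \epsilon'^2L\le\epsilon'^2+\epsilon\epsilon' .
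$$
Both quantities are $O(\Psi^2)$. ∎

**Remark 11.** The restriction on $a$ has the correct scale. Let $a>1$, $\epsilon'=0$, $p\ge c_0\ell$ and $n\ge2w$, with $\Phi$ and $w$ as above. Use gain $a$ and depth $L=\lfloor n/w\rfloor$, and let $J$ be the last $\lfloor p/w\rfloor$ layers. The AM–GM inequality gives $\sum_{j\in J}a^{2j}\ge|J|a^{L-1}$, and $L-1\ge n/(3w)$. Lemma 3, with $f_j$ proportional to $a^j$ on $J$, yields
$$
E^*=O\Big(\epsilon\sqrt{\ell/p}\;a^{-n/(6c_0\ell)}\Big).
$$
For these networks, a lower bound of order $\epsilon\sqrt{\ell/p}$ therefore fails once $n\log a/\ell\to\infty$.

## IV. Examples

### A. Example 1: The Effect of Recurrent Gain

Let $\epsilon=1$ and $\epsilon'=0.01$. Formula (3) gives the following limiting optimal errors.

| $a$ | $0$ | $0.9$ | $1$ | $1.1$ |
|---|---|---|---|---|
| $\Theta$ | $1.010$ | $0.458$ | $0.142$ | $0.024$ |

Without any amplification, at $a=1$, recurrence reduces the error about sevenfold. The remaining error is still fourteen times $\epsilon'$, because of the term $\sqrt{2\epsilon\epsilon'}$.

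### B. Example 2: Symmetric Networks

The design argument of [1] uses symmetric $A$. Such a matrix satisfies $\|(\mathrm iI-A)^{-1}\|\le1$, whatever its size and norm. The sinusoid in the proof of Theorem 7, with $\zeta=\mathrm i$ and a single channel, gives $E\ge\epsilon/2$. Theorem 4 gives $E\ge\epsilon'$. Hence every admissible symmetric network has
$$
E\ge(\epsilon+\epsilon')/3 .
$$
A static network with $\delta_{2s}(B)\le\delta$ and $C=I$ achieves $(\epsilon+\epsilon')/\sqrt{1-\delta}$. Under (2), symmetric recurrence therefore improves on it by at most a constant factor.

### C. Example 3: An Orthogonal Ring

Let $a=1$ and $\epsilon'=0$. Close a fully observed delay line of gain one into a ring, so that $r^{(0)}_{k+1}=r^{(L-1)}_k+\Phi u_k$. Its recurrent matrix is orthogonal. For $k\ge L-1$ and every layer $j$,
$$
r^{(j)}_{k+1+j}-r^{(j)}_{k+1+j-L}=\Phi u_k .
$$
Average the corresponding output differences over $j$ and decode as in Appendix B. For $k<L-1$, use $y^{(0)}_{k+1}-y^{(L-1)}_k$ instead. This gives $E\le2\epsilon/(\kappa\sqrt L)$.

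With $\Phi$ as in Theorem 10 and $n=p=Lw$, this is the optimal order $\epsilon\sqrt{\ell/p}$. Thus non-normality is not needed at $a=1$ in the absence of disturbance.

## V. Conclusion

### A. Summary

We determined the optimal recovery error exactly in the limit of many outputs. We determined it up to absolute constants when $p\ge c_0\ell$ and $a^2\le1+\ell/(100n)$. In that range, unobserved nodes do not change its order, and the convex program of [1] is order-optimal on a suitably chosen network. For fixed $a>1$, $m$ and $s$, with $p\ge 2s$ and no disturbance, the error decays exponentially in $n$ at rate exactly $(\log a)/(2s)$.

### B. Implications and Future Work

The proof of Theorem 10 gives a design rule for (P2): use a delay line whose depth has the order of the smallest of $p/\ell$, $1+\epsilon/\epsilon'$ and $1/(1-a^2)_+$.

We have not found matching finite-size bounds for general $m$ when $p<c_0\ell$, or for amplifying networks with disturbance beyond the range of Theorem 10. Our model also places no limit on state amplitudes, which the constructions with $a>1$ make large. Stochastic noise, and the spectral separation between input and disturbance assumed in [1, Sec. III-D], lead to different minimax problems.

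## Appendix A: Proof of Lemma 1

Write $2h_k=u_k-u'_k$ with $u_k,u_k'$ both $s$-sparse. Run (1) once from $z_0$ with input $u_k$, disturbance $d_k$ and noise $-Cz_k$. Run it again from $-z_0$ with input $u'_k$, disturbance $-d_k$ and noise $Cz_k$.

Both runs satisfy (2). Their states differ by $2z_k$, so their outputs coincide, and a decoder returns the same estimates for both. Since
$$
\|\hat u_k-u_k\|+\|\hat u_k-u'_k\|\ge2\|h_k\|,
$$
one of the runs has at least the stated average error. ∎

## Appendix B: Proof of Lemma 3

For $j\in J$, the output from layer $j$ is
$$
y^{(j)}_{k+1+j}=b^j\Phi u_k+\sum_{i\le j}b^{j-i}d^{(i)}_{k+i}+e^{(j)}_{k+1+j}.
$$
Hence $v_k=\sum_{j\in J}f_jy^{(j)}_{k+1+j}$ satisfies
$$
v_k-\Phi u_k=\sum_ig_id^{(i)}_{k+i}+\sum_{j\in J}f_je^{(j)}_{k+1+j}.
$$
As $k$ ranges over $0,\dots,K-1$, each block of each noise vector appears at most once. By Cauchy–Schwarz,
$$
\sum_{k<K}\Big\|\sum_{j\in J}f_je^{(j)}_{k+1+j}\Big\|^2\le\|f\|^2\,T\epsilon^2 .
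$$
The same argument bounds the disturbance term by $\|g\|^2T\epsilon'^2$. Therefore
$$
\frac1K\sum_{k<K}\|v_k-\Phi u_k\|\le\sqrt{T/K}\,\big(\|f\|\epsilon+\|g\|\epsilon'\big).
$$

The map $\Phi u\mapsto u$, on images of $s$-sparse vectors, is $\kappa^{-1}$-Lipschitz. By Kirszbraun's theorem it extends to a map $\mathbb R^w\to\mathbb R^m$ with the same Lipschitz constant. Apply this extension to $v_k$ and let $K\to\infty$. ∎

## Appendix C: Proof of Theorem 6

Write $B$ for $B_S$ and $H$ for $H_S$. Let $\gamma$ be the infimum in the theorem. We may assume $\gamma>0$.

Restrict the system to its reachable subspace, and then compress it to the orthogonal complement of its unobservable subspace. These operations preserve $H$. They do not increase $\|A\|$, $\|C\|$ or the column norms of $B$. We may thus assume that the system is reachable and observable, of dimension $\nu\le n$.

**Step 1: Reduction to a determinant.** Fix $t>0$. We use the following standard facts about the steady-state Kalman filter [16, Ch. 8 and App. E]. For a reachable and observable system there is $P\succ0$ with
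$$
P=AQA^{\mathsf T}+tBB^{\mathsf T},\qquad Q^{-1}=P^{-1}+C^{\mathsf T}C. \tag{7}
$$
For $G=APC^{\mathsf T}(I+CPC^{\mathsf T})^{-1}$, all eigenvalues of $A-GC$ lie in the open unit disc. On the unit circle, away from eigenvalues of $A$,
$$
I+tHH^*=W(I+CPC^{\mathsf T})W^*,\qquad W(\zeta)=I+C(\zeta I-A)^{-1}G .
$$

We have $\det W=\det(\zeta I-A+GC)/\det(\zeta I-A)$. The mean of $\log|\zeta-\lambda|$ over the unit circle is $\log\max(1,|\lambda|)$. So the mean of $\log|\det W|$ is at most zero. Since $\det(I+tHH^*)=\det(I+tH^*H)\ge(1+t\gamma)^w$, we obtain
$$
(1+t\gamma)^w\le\det(I+CPC^{\mathsf T})=\prod_{i=0}^{\nu-1}\frac{\eta_i}{\xi_i}. \tag{8}
$$
Here $\xi_0\le\dots\le\xi_{\nu-1}$ are the eigenvalues of $P^{-1}$, and $\eta_0\le\dots\le\eta_{\nu-1}$ are those of $Q^{-1}$.

**Step 2: Eigenvalue constraints.** Put $\Delta_i=\eta_i-\xi_i$. The second equation of (7) and Weyl's inequalities give
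$$
0\le\Delta_i\le1,\qquad \sum_i\Delta_i=\operatorname{tr}C^{\mathsf T}C\le p. \tag{9}
$$
The eigenvalues of $AQA^{\mathsf T}$, in decreasing order, are at most $a^2/\eta_i$. Since $BB^{\mathsf T}$ has rank at most $w$, the first equation of (7) gives
$$
\eta_i\le a^2\xi_{i+w}\qquad(i+w<\nu). \tag{10}
$$
For any $\mu>0$, the determinant lemma and Hadamard's inequality give
$$
\begin{aligned}
\det(\mu I+P)&=\det(\mu I+AQA^{\mathsf T})\,\det\!\big(I+tB^{\mathsf T}(\mu I+AQA^{\mathsf T})^{-1}B\big)\\
&\le(1+t/\mu)^w\prod_i(\mu+a^2/\eta_i).
\end{aligned}
$$
With $X_i=1+\mu\xi_i$ and $Y_i=a^2+\mu\eta_i$, this rearranges to
$$
\prod_i\frac{\eta_i}{\xi_i}\le(1+t/\mu)^w\prod_i\frac{Y_i}{X_i}. \tag{11}
$$

**Step 3: Telescoping.** Fix a residue class $i_j=i_0+jw<\nu$, where $0\le i_0<w$. Put $\Pi_j=\prod_{l<j}Y_{i_l}/X_{i_l}$. By (10), $Y_i\le a^2X_{i+w}$. Since $X_{i_0}\ge1$, it follows that $\Pi_j\le a^{2j}X_{i_j}$ whenever $i_j<\nu$. Therefore
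$$
\Pi_{j+1}-\Pi_j=\frac{\Pi_j}{X_{i_j}}\big(a^2-1+\mu\Delta_{i_j}\big)\le a^{2j}\big(a^2+\mu\Delta_{i_j}\big).
$$
Summing over $j$, the product over this class is at most $R+\mu\sum_ja^{2j}\Delta_{i_j}$, where $R=\sum_{j=0}^na^{2j}$.

By (9) and the definition of $\Lambda_w$,
$$
\sum_ia^{2\lfloor i/w\rfloor}\Delta_i\le w\Lambda_w .
$$
The AM–GM inequality over the $w$ classes gives $\prod_iY_i/X_i\le(R+\mu\Lambda_w)^w$. Combining this with (8) and (11),
$$
1+t\gamma\le(1+t/\mu)(R+\mu\Lambda_w).
$$
Divide by $t$ and let $t\to\infty$ to obtain $\gamma\le\Lambda_w+R/\mu$. Letting $\mu\to\infty$ proves the inequality.

**Equality.** If $w$ divides $n$ and $p$, take the delay line with $\Phi_S=I_w$, gain $a$ and depth $n/w$. Let $J$ be the $p/w$ layers with the largest $a^j$. Then $\|H_S(\zeta)v\|^2=\sum_{j\in J}a^{2j}=\Lambda_w$ for every $|\zeta|=1$ and every unit vector $v$. ∎

## Appendix D: Proof of Lemma 8

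Put $Z=10\sqrt{n/\ell}$, so that $(a^2-1)Z^2\le1$. Choose $\frac12$-nets $V_p$ and $V_n$ of the unit spheres in $\mathbb R^p$ and $\mathbb R^n$, with at most $5^p$ and $5^n$ points. For any vector $x$, the net of the same dimension contains a point $v$ with $\langle v,x\rangle\ge\frac78\|x\|$. Call such a point *aligned* with $x$.

**Construction.** Given a word, we define its inputs together with residuals $x_k\in\mathbb R^n$ satisfying
$$
\|Cx_k\|\le D,\qquad\|x_k\|\le Z. \tag{12}
$$
Start with $x_0=0$. Step $k$ has two phases.

In the first phase, set $x=Ax_k$. Add the $s$ selected columns of $B$ one at a time, each multiplied by $\pm s^{-1/2}$. Choose each sign so that the added vector has nonpositive inner product with the current $x$. This defines $u_k$, and afterwards
$$
\|x\|^2\le a^2\|x_k\|^2+1\le\|x_k\|^2+2 .
$$

In the second phase, apply the following corrections until neither is needed.

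1. If $\|Cx\|>D$, subtract $DC^{\mathsf T}v$ from $x$, where $v\in V_p$ is aligned with $Cx$.
2. Otherwise, if $\|x\|>Z$, subtract $Zv$ from $x$, where $v\in V_n$ is aligned with $x$.

Since $\|C^{\mathsf T}v\|\le1$, a correction of the first type lowers $\|x\|^2$ by at least
$$
2\cdot\tfrac78D^2-D^2=\tfrac34D^2=75p/\ell .
$$
A correction of the second type likewise lowers it by at least $75n/\ell$. The phase therefore terminates, and its result $x_{k+1}$ satisfies (12).

Suppose that $N_1$ and $N_2$ corrections of the two types occur during the $T$ steps. The total decrease of $\|x\|^2$ due to corrections is at most $2T$, so
$$
pN_1+nN_2\le\frac{2\ell T}{75}. \tag{13}
$$

**Classes.** The *record* of a word lists, for each step, the types and net points of its corrections in order. Put two words in the same class if they have the same record.

The difference $r_k-x_k$ starts at zero. At each step it is multiplied by $A$, and the vectors subtracted in the second phase are added to it. It thus depends only on the record. Within a class, $r_k-r'_k=x_k-x'_k$, and (12) gives $\|C(r_k-r'_k)\|\le2D$.

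**Counting.** Give each possible record the weight $e^{-5(pN_1+nN_2)}$. Summing over all $T$-tuples of finite lists of corrections, the total weight is at most
$$
\big(1-5^pe^{-5p}-5^ne^{-5n}\big)^{-T}\le(1-10e^{-5})^{-T}\le e^{0.07T}.
$$
By (13), every record that occurs has weight at least $e^{-2\ell T/15}$. Since $\ell\ge\log2$, the number of classes is at most
$$
e^{(2\ell/15+0.07)T}\le e^{\ell T/4}. \qquad ∎
$$
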